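\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DASH}{\textsc{Dash}}

\title{The Attribution Design Space:\\
{\large A Short Proof from Symmetry and Second Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Notation}
\begin{center}
\small
\begin{tabular}{@{}lp{10.5cm}@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} \\
\midrule
$P$; $m_1,\dots,m_L$ & Feature count; sizes of the collinear groups \\
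$j\sim k$ & Features $j\neq k$ share a group \\
$X$; $X^1,\dots,X^M$ & Attributions of a fresh model; of the models given to a method \\
$\Gamma$; $\Pi$ & Within-group permutations; averaging within groups \\
$R$ & Centered ranks reported by a method \\
$V(Y)$ & Total variance $\E\|Y-\E Y\|^2$ of a random vector \\
$S$; $U$ & Stability; unfaithfulness \\
$\kappa$ & $\sum_\ell (m_\ell^3-m_\ell)/(P^3-P)$ \\
\bottomrule
\end{tabular}
\end{center}

\begin{abstract}
The Attribution Design Space Theorem of Caraker, Arnold and Rhoads sorts
rankings of collinear features into two families: complete rankings, which
contradict half of all models, and ensemble rankings, which report ties. We give
a self-contained elementary proof. Splitting each rank into two positively
correlated parts yields the instability bound, with a sharp constant. Markov's
inequality yields the ensemble rate. One coefficient of a polynomial, following
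Halmos, yields optimality. The argument needs no boosting axioms, Fisher
information, sufficiency or normal approximation. Read literally, the original
statement is false. We make its working hypotheses explicit and justify each
correction with a counterexample.
\end{abstract}

\section*{Executive Summary}

\noindent\textbf{The target.} \citet{caraker2026} name the Design Space Theorem as
their main result. It asserts that, under the Rashomon property, the achievable
triples (stability $S$, unfaithfulness $U$, completeness) form exactly two
families, and that $(1,0,\text{complete})$ is not among them.
\begin{itemize}
\item \textbf{Family $\mathcal A$} has complete rankings, $U=1/2$ and
$S\le 1-3m^2/(P^3-P)$, where $m$ is the group size. It includes all methods
faithful to one model.
\item \textbf{Family $\mathcal B$} has ties, $U=0$ and $S=1-O(1/M)$. The
$M$-model average \DASH{} belongs to it and is Pareto-optimal among unbiased
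aggregations.
\end{itemize}

\noindent\textbf{The proof.} Theorem~\ref{thm:main} establishes both families, the
optimality and the infeasible point from four short lemmas.

\noindent\textbf{The corrections.} The words ``exactly two'' require that methods
favor no member of a group and either rank everything or tie every group. The
constant $3m^2$ requires $P\ge4$. The ties of \DASH{} require pooling or
balancing. Optimality holds for variance, the quantity used in the original
proof, and can fail for $S$. Section~\ref{sec:ext} shows that the unqualified
versions are false.

\section{Introduction}

Take two interchangeable features and announce which one matters more. Now train
a new model and check. The announcement is wrong half the time, however many
models were consulted beforehand, because the new model is independent of them.
This observation settles unfaithfulness for all ranking methods at once. The
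remaining parts of the Design Space Theorem are statements about variance.

\paragraph{A concrete example.}
Suppose ten sensors measure two quantities, five sensors each. Every model
prefers the first quantity but orders the sensors of each quantity at random.
A sensor's rank is then uniform on five consecutive integers, with variance $2$.
The total variance is $20$, and two runs have expected Spearman correlation
$1-12\cdot20/990=25/33$. We show that this is the best case: letting the groups
interleave can only add variance.

\medskip
\citet{fisher2019} showed that importance can vary widely among equally good
models, and \citet{laberge2023} kept only the comparisons on which such models
agree. \citet{caraker2026} turned this disagreement into an impossibility and a
description of the possible compromises. Their proof, the only one we know,
draws on separate results for unfaithfulness, rank correlation, equity and
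efficiency. Two of these rest on an axiomatic model of gradient boosting.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof} (\S\S\ref{sec:imp}--\ref{sec:design}) that assumes
nothing about the architecture and imports no result from the original paper.
\item \textbf{A sharp bound} (Lemma~\ref{lem:split}): $3m^2$ improves to
$\sum_\ell(m_\ell^3-m_\ell)$, and the bound extends to ensembles of any size.
\item \textbf{The limits of the statement} (\S\ref{sec:ext}): counterexamples to
the literal reading, and the exact tradeoff $S\le1-2\kappa U$ between the
families. The main proof does not use this section.
\end{enumerate}

\section{Setup: Rankings as Random Vectors}
\label{sec:setup}

The features $1,\dots,P$ are divided into groups of sizes $m_1,\dots,m_L\ge2$.
Let $X=\varphi(f)\in[0,\infty)^P$ be the attribution vector of a randomly trained
model $f$, and let $X^1,\dots,X^M$ be further independent copies. Write $\Gamma$
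for the coordinate permutations that preserve every group. Their average $\Pi$
is the orthogonal projection that replaces each coordinate by its group mean.

\paragraph{Hypotheses.}
\begin{itemize}
\item[\textbf{(H1)}] \emph{Symmetry.} The law of $X$ is $\Gamma$-invariant.
\item[\textbf{(H2)}] \emph{Non-degeneracy.} $\Pr[X_j=X_k]=0$ whenever $j\sim k$.
\item[\textbf{(H3)}] \emph{Signal.} $\sigma^2:=V(X)<\infty$, and $\mu:=\E X$
satisfies $|\mu_j-\mu_k|\ge\Delta>0$ for $j,k$ in different groups.
\end{itemize}
The original statement mentions only the Rashomon property, but its proof uses
all three. Step~1 there needs (H1) and (H2) to get $\Pr[X_j>X_k]=1/2$, and Step~2
needs a finite variance and a positive gap. Remark~\ref{rem:hyp} shows that none
of the three can be omitted.

\begin{definition}[Methods]
A \emph{ranking} $\succ$ is an ordering of the features with ties allowed. It is
\emph{complete} if it has no ties, and \emph{faithful} to a vector $x$ if
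$x_j>x_k$ implies $j\succ k$. A \emph{method} computes a ranking from
$X^1,\dots,X^M$, possibly with independent randomness. The method is
\emph{complete} if its output is almost surely complete, and \emph{even-handed}
if $\Pr[j\succ k]=\Pr[k\succ j]$ whenever $j\sim k$.
\end{definition}

\begin{definition}[Unfaithfulness]
For $j\sim k$, let $U_{jk}$ be the probability that the method and the fresh
model $X$ put $j,k$ in strictly opposite orders. We write $U=u$ when every
$U_{jk}$ equals $u$.
\end{definition}

\begin{definition}[Stability]
Let $s_{jk}$ be $1$ if $j\succ k$, $-1$ if $k\succ j$, and $0$ otherwise. Then
$R_j=\frac12\sum_k s_{jk}$ is the midrank of $j$ minus $(P+1)/2$. The stability
is the expected Spearman coefficient between $R$ and an independent run $R'$:
\begin{equation}\label{eq:S}
S=1-\frac{6\,\E\|R-R'\|^2}{P^3-P}=1-\frac{12\,V(R)}{P^3-P}.
\end{equation}
The second equality holds because $\E\|R-R'\|^2=2V(R)$ for independent copies.
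\end{definition}

\section{The Attribution Impossibility}
\label{sec:imp}

The qualitative impossibility takes one line. Under the Rashomon property, two
models order some pair $j,k$ oppositely, so a fixed ranking faithful to both
would have $j\succ k$ and $k\succ j$. Completeness plays no part. The
quantitative form is nearly as short.

\begin{lemma}[Unfaithfulness identity]\label{lem:U}
Under (H1) and (H2), every method satisfies
$U_{jk}=\frac12\Pr[j\text{ and }k\text{ are not tied}]$.
\end{lemma}

\begin{proof}
The ranking is independent of $X$, so
\begin{equation}\label{eq:U}
U_{jk}=\Pr[j\succ k]\,\Pr[X_k>X_j]+\Pr[k\succ j]\,\Pr[X_j>X_k].
\end{equation}
The two probabilities involving $X$ are equal by (H1) and sum to $1$ by (H2).
\end{proof}

\section{Quantitative Bound: Splitting the Ranks}

\begin{lemma}[Rank splitting]\label{lem:split}
An even-handed method that almost surely has no within-group ties satisfies
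\[
S\le1-\kappa,\qquad\text{where }
\kappa=\frac{\sum_\ell(m_\ell^3-m_\ell)}{P^3-P}.
\]
\end{lemma}

\begin{proof}
Write $R=Z+W$, where $Z_j=\frac12\sum_{k\sim j}s_{jk}$ collects the comparisons
inside the group of $j$ and $W_j$ collects those outside it. If $j\sim k$ and
$j\succ k$, then $s_{jl}\ge s_{kl}$ for every $l$, so $W_j\ge W_k$. Hence
\[
\langle Z,W\rangle=\tfrac12\sum_{j\sim k,\ j\succ k}(W_j-W_k)\ge0 .
\]
Even-handedness gives $\E Z=0$, and therefore
\begin{equation}\label{eq:split}
V(R)=\E\|Z\|^2+2\,\E\langle Z,W\rangle+V(W)\ \ge\ \E\|Z\|^2 .
\end{equation}
On a group of size $m$ without ties, the entries of $Z$ are
$-\frac{m-1}2,\dots,\frac{m-1}2$ in some order. Their squares sum to
$(m^3-m)/12$. Substitute in \eqref{eq:S}.
\end{proof}

Equality holds in \eqref{eq:split} whenever $W$ is constant, for instance when
the groups always appear as blocks in the same order. So $\kappa$ cannot be
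improved.

\section{Resolution: Averaging over Models and Groups}

\begin{definition}[\DASH{} ranking]
Let $\bar X=\frac1M\sum_i X^i$. The method \DASH{}$(M)$ ranks features by
$Y=\Pi\bar X$, tying equal scores.
\end{definition}

\citet{caraker2026} obtain their ties by requiring a balanced ensemble. On their
balanced ensembles $Y=\bar X$, so the two definitions agree
(Remark~\ref{rem:balance}).

\subsection{Stability}

\begin{lemma}[Ensemble rate]\label{lem:rate}
Under (H1) and (H3), \DASH{}$(M)$ satisfies $S\ge1-12\sigma^2/(M\Delta^2)$.
\end{lemma}

\begin{proof}
By (H1), $\Pi\mu=\mu$. So the error $e=Y-\mu=\Pi(\bar X-\mu)$ is constant on
groups and has $\E\|e\|^2\le\sigma^2/M$. Let $r$ be the centered midrank vector
of $\mu$. If $R\ne r$, then $|e_j-e_k|\ge\Delta$ for some $j,k$ in different
groups. Each group has at least two members, so in that case
$\|e\|^2\ge2e_j^2+2e_k^2\ge\Delta^2$. By Markov's inequality,
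\[
V(R)\le\E\|R-r\|^2\le P(P-1)^2\,\Pr[R\ne r]\le(P^3-P)\frac{\sigma^2}{M\Delta^2}.
\]
Substitute in \eqref{eq:S}.
\end{proof}

\subsection{Optimality}

An \emph{aggregation} is a measurable score vector
$T(X^1,\dots,X^M)\in\mathbb R^P$. We call it \emph{unbiased} if $\E T=\E X$ for
every finitely supported $\Gamma$-invariant law of $X$. This class contains $Y$,
$\bar X$, and every aggregation that is unbiased for all laws. A family of laws
is needed here, since for a single law the constant $\mu$ would qualify.

\begin{lemma}[Symmetrization, after \citealp{halmos1946}]\label{lem:opt}
Under (H1), $\E\psi(Y)\le\E\psi(T)$ for every unbiased $T$ and every convex
$\psi\colon\mathbb R^P\to[0,\infty)$.
\end{lemma}

\begin{proof}
Let $T^\circ(x^1,\dots,x^M)$ be the average of
$T(\gamma_1x^{\pi(1)},\dots,\gamma_Mx^{\pi(M)})$ over all permutations $\pi$ of
the inputs and all $\gamma_1,\dots,\gamma_M\in\Gamma$. Evaluated at
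$X^1,\dots,X^M$, each term has the law of $T$, so $\E\psi(T^\circ)\le\E\psi(T)$
by convexity. It remains to show that the symmetric function $g=T^\circ-Y$ is
zero.

Fix $x^1,\dots,x^M$ and draw the inputs independently, choosing $x^i$ with
probability $p_i$. Applying an independent uniform element of $\Gamma$ to each
input gives a sample from a finitely supported invariant law with mean
$\Pi\sum_i p_ix^i$. Thus $T^\circ$ and $Y$ both have this expectation, that is,
\[
\sum_{i_1,\dots,i_M}p_{i_1}\cdots p_{i_M}\;g(x^{i_1},\dots,x^{i_M})=0 .
\]
The left side is a homogeneous polynomial in $p$. It vanishes on the simplex,
hence on the positive orthant, hence identically. Its coefficient of
$p_1\cdots p_M$ is $M!\,g(x^1,\dots,x^M)$.
\end{proof}

The same proof works with $\Gamma$ trivial and $\Pi$ the identity. It then shows
that $\bar X$ is optimal among aggregations unbiased for \emph{all} laws, which
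is the bound $\Var(T_j)\ge\Var(X_j)/M$ of the original paper.

\section{The Attribution Design Space}
\label{sec:design}

\begin{theorem}[Attribution Design Space]\label{thm:main}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] \textbf{Dichotomy.} Every complete method has $U=1/2$. A method has
$U=0$ if and only if it almost surely ties every within-group pair. In
particular, $(S,U)=(1,0)$ is infeasible for complete methods.
\item[(ii)] \textbf{Family $\mathcal A$.} Every method faithful to $X^1$, and
every complete even-handed method for any $M$, has $U=1/2$ and $S\le1-\kappa$.
If $P\ge4$, then $S\le1-3m^2/(P^3-P)$ for each group size $m$. Sorting $X^1$,
with any ties broken by index, is a complete method of this kind.
\item[(iii)] \textbf{Family $\mathcal B$.} \DASH{}$(M)$ ties every group and has
$U=0$ and $S\ge1-12\sigma^2/(M\Delta^2)$. It is Pareto-optimal among unbiased
aggregations: it simultaneously minimizes $U$, the variance of every score, and
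the variance of every difference of scores.
\end{enumerate}
Thus the even-handed methods that rank everything or tie every group form
exactly two families, one with $U=1/2$ and $S\le1-\kappa$, and one with $U=0$ in
which $S=1-O(1/M)$ is attained.
\end{theorem}

\begin{proof}
\textbf{Part (i).} This is Lemma~\ref{lem:U}.

\textbf{Part (ii).} A method faithful to $X^1$ has
$\Pr[j\succ k]=\Pr[k\succ j]=1/2$ for $j\sim k$. So both kinds of method are
even-handed and have no within-group ties, and Lemmas~\ref{lem:U}
and~\ref{lem:split} apply. If $m\ge4$, then $m^3-m\ge3m^2$. If $m\in\{2,3\}$ and
$P\ge4$, a second group adds at least $6$ to the numerator of $\kappa$, and
$m^3-m+6\ge3m^2$.

\textbf{Part (iii).} The vector $Y$ is constant on groups, so $U=0$. Apply
Lemma~\ref{lem:rate}, and apply Lemma~\ref{lem:opt} with
$\psi(t)=\langle a,t-\mu\rangle^2$ for arbitrary $a\in\mathbb R^P$.
\end{proof}

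The infeasible point needs none of (H1)--(H3). If both orders of some pair
$j\sim k$ have positive probability, \eqref{eq:U} gives $U_{jk}>0$ for every
complete method.

\section{Extensions: Balance, Counterexamples, and the Exact Tradeoff}
\label{sec:ext}

\subsection{Balanced Ensembles}

\begin{remark}\label{rem:balance}
In the boosting model of \citet{caraker2026}, each model has a first-mover $j_1$.
It receives a fixed attribution $a$, the rest of its group receives a fixed $b$,
and attributions are constant on each other group. So for $j\sim k$,
\[
X_j-X_k=(a-b)\bigl(\mathbf 1[j_1=j]-\mathbf 1[j_1=k]\bigr).
\]
In a balanced ensemble $j$ and $k$ move first equally often. These differences
then cancel, and $\bar X=\Pi\bar X$.

Balance can be enforced by drawing models independently with prescribed
first-movers, in numbers proportional to their probabilities. Then $\E\bar X=\mu$,
and $V(\bar X)\le\sigma^2/M$ by the law of total variance. Lemma~\ref{lem:rate}
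uses nothing else about the sampling, so it also covers this form of \DASH{}.
\end{remark}

\subsection{Why the Corrections Are Necessary}

Two examples below use groups $\{1,2\}$ and $\{3,4\}$. Suppose a method ties each
group, and puts the first above the second with probability $q$ and below it
otherwise. Then $R=\pm(1,1,-1,-1)$, and \eqref{eq:S} gives
\begin{equation}\label{eq:q}
S=1-\tfrac{16}5\,q(1-q).
\end{equation}

\begin{proposition}[Failures of the literal statement]\label{prop:false}
Each of the following occurs under (H1)--(H3).
\begin{enumerate}
\item[(a)] A deterministic method attains $(1,1/2,\text{complete})$, and another
has $U=1/4$. Neither lies in $\mathcal A\cup\mathcal B$.
\item[(b)] For $P\in\{2,3\}$, sorting one model violates $S\le1-3m^2/(P^3-P)$.
\item[(c)] Ranking by $\bar X$, without pooling or balancing, has $U=1/2$ and
$S\le1-\kappa$ for every $M$.
\item[(d)] An unbiased aggregation with $U=0$ has larger $S$ than \DASH{} for the
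same $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part (a).} For the first method, output a fixed complete ranking. For the
second, fix a pair $j\sim k$, sort $X^1$ if $X^1_j>X^1_k$, and otherwise tie all
features. Lemma~\ref{lem:U} gives both values of $U$.

\textbf{Part (b).} There is only one group, so $W=0$ and $S=1-\kappa=0$. The
claimed upper bounds are $-1$ and $-1/8$.

\textbf{Part (c).} If $X$ has a density, so does $\bar X$. The method is then
complete and even-handed, and Theorem~\ref{thm:main}(ii) applies.

\textbf{Part (d).} Let
$X=(5+D+\varepsilon,\ 5+D-\varepsilon,\ 5+\varepsilon',\ 5-\varepsilon')$, where
$\varepsilon,\varepsilon',D$ are independent, $\varepsilon$ and $\varepsilon'$
are uniform signs, and $D$ is $1$ with probability $0.9$ and $-3$ otherwise. The
hypotheses hold with $\Delta=0.6$. Take $M=2$. The unbiased aggregation
$\Pi X^1$ has $q=0.9$, so $S=0.712$ by \eqref{eq:q}. \DASH{} puts the first group
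on top only if both copies of $D$ equal $1$, so it has $q=0.81$ and $S<0.51$.
\end{proof}

\begin{remark}[The Rashomon property is not enough]\label{rem:hyp}
Each of these laws has the Rashomon property.
\begin{itemize}
\item \emph{Without (H1):} take one group of two, with $\Pr[X_1>X_2]=0.9$ and
$\Pr[X_2>X_1]=0.1$. By \eqref{eq:U}, sorting one model has $U=0.18$.
\item \emph{Without (H2):} take one group of three, with $X$ a uniform
permutation of $(2,1,1)$. By \eqref{eq:U}, every complete method has $U=1/3$.
\item \emph{Without (H3):} take two groups of two, with $X$ uniform on $[0,1]^4$.
By \eqref{eq:q}, \DASH{} has $S=1/5$ for every $M$.
\end{itemize}
\end{remark}

\subsection{Between the Two Families}

Methods that tie only some of the time fall between the families. The
rank-splitting inequality determines how stable they can be.

\begin{proposition}[Exact tradeoff]
Under (H1) and (H2), for each $u\in[0,1/2]$, the largest stability of an
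even-handed method with $U=u$ is $1-2\kappa u$.
\end{proposition}

\begin{proof}
Consider a group of size $m$ whose tie classes have sizes $t_i$. It has
$N=\frac12\sum_i t_i(m-t_i)$ untied pairs. Replacing $t$ consecutive ranks by
their mean lowers their sum of squares by $(t^3-t)/12$. Summing over this group,
\[
12\sum_j Z_j^2=m^3-\sum_i t_i^3=\sum_i t_i(m-t_i)(m+t_i)\ge2(m+1)N .
\]
By Lemma~\ref{lem:U}, $\E N=u\,m(m-1)$. Hence
$12\,\E\|Z\|^2\ge2u\sum_\ell(m_\ell^3-m_\ell)$. Inequality \eqref{eq:split} did
not use the absence of ties, so $S\le1-2\kappa u$.

For equality, list the groups as blocks in a fixed order. With probability $2u$
shuffle each block uniformly, and otherwise tie each block. Then $U=u$, $W$ is
constant, and $12\,\E\|Z\|^2=2u\sum_\ell(m_\ell^3-m_\ell)$.
\end{proof}

\section{Related Work}

\paragraph{The original proof.}
The theorem and its two families are due to \citet{caraker2026}, and \DASH{} was
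introduced by \citet{caraker2026dash}. The fair-coin argument behind
Lemma~\ref{lem:U} is theirs, stated for a fixed complete ranking; independence
extends it to every method. The one-line impossibility in \S\ref{sec:imp} is also
observed in their appendix on Arrow's theorem. Table~\ref{tab:compare} compares
the two proofs.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{@{}lp{6.3cm}p{4.4cm}@{}}
\toprule
Claim & \citet{caraker2026} & Here \\
\midrule
Dichotomy & Unfaithfulness bound, three cases, optimality of ties under 0--1 loss
 & Identity \eqref{eq:U} \\
Instability & First-mover model and a Spearman bound whose proof is left to Lean
 & Inequality \eqref{eq:split} \\
Ties and rate & Proportionality and split-count axioms, balance, Hoeffding or
 normal approximation & Projection, Markov's inequality \\
Optimality & Fisher information, Cram\'er--Rao, sufficiency, Rao--Blackwell
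 & Convexity, one coefficient \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Rank statistics.}
The variance form \eqref{eq:S} goes back to the concordance coefficient of
\citet{kendall1939}, and \citet{nogueira2017} applied it to the stability of
feature rankings. The tie correction $(t^3-t)/12$ is classical
\citep{kendall1945}. The step $\langle Z,W\rangle\ge0$ is an instance of
Chebyshev's sum inequality.

\paragraph{Unbiased estimation.}
The polynomial argument in Lemma~\ref{lem:opt} is that of \citet{halmos1946},
combined with the standard device of averaging an estimator over a symmetry
group \citep{lehmann1998}. We claim only its use for this theorem. It avoids two
premises of the original proof: that the Fisher information is the reciprocal of
the variance, and that the sample sum is sufficient. Both hold for a Gaussian
location family, but not in general.

\paragraph{Other limits and remedies.}
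\citet{bilodeau2024} prove impossibility results about what attributions reveal
of a single model. \citet{liang2025} obtain stable rankings by returning sets of
rankings, a type of output that the Design Space Theorem does not cover.

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
Exact symmetry is an idealization, and the projection $\Pi$ requires known
groups. The original proof also quotes an exponential rate in $M$ along the way.
The theorem asserts only $O(1/M)$, and that is the rate we prove.

\paragraph{Proof status.}
Theorem~\ref{thm:main} is proved in full above. It differs from the printed
statement by explicit hypotheses and by the four corrections in the Executive
Summary. Proposition~\ref{prop:false} and Remark~\ref{rem:hyp} show that the
uncorrected claims have no proof. These counterexamples concern the printed
text. We have not examined its Lean development, and our own argument has not
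been machine-checked.

\paragraph{Open problems.}
Proposition~\ref{prop:false}(d) beats the stability of \DASH{} at one law. We do
not know whether an unbiased aggregation can match it at every law satisfying
(H1)--(H3) and beat it at some.

\end{document}
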